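\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Measuring what marks are worth in capture-recapture models with individual heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts of unmarked animals say less about abundance than capture histories do. We ask how much less when animals differ in catchability. We take the model $M_h$ with Beta$(\alpha,\beta)$ capture probabilities, discard the marks, and find the order of the smallest possible error in estimating the population size $N$ from the $K$ counts that remain. With $(\alpha,\beta)$ unknown, consistent estimation requires $K\gg N$. For $N^2<K\le\exp(N^{1-\varepsilon})$, the counts are worth on the order of $(\log K/\log N)^2$ marked occasions. Between consecutive powers of $N$ we obtain the exact asymptotic variance. For example, if the capture probabilities are known to be uniformly distributed, any number of counts with $N^{d-1}\ll K\ll N^d$ is worth exactly $d(d+2)$ marked occasions. Finding $N$ without error takes $\log K\gg N^{1/(2\alpha)}\log N$ when $\alpha>1/2$, and $\log K$ of order $N$ when $\alpha\le1/2$. Under the known conditions for posterior propriety, the uniform and scale priors both attain our error rate on average over the prior.
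\end{abstract}

\section{Introduction}

An ecologist who visits a closed population repeatedly can identify the animals detected, or can simply count them. Identification is expensive, so it is useful to know what it buys.

Gopalaswamy and Delampady (2016) compared the two kinds of likelihood through posterior propriety. With a common capture probability, the count model of Kahn (1987) is the capture-recapture model $M_0$ without its marks, and they showed that every recapture makes the posterior tail of $N$ lighter. They then proved a propriety theorem for $M_h$ with beta distributed capture probabilities, and argued that both capture-recapture likelihoods are more efficient than those behind the warning of Link (2013). Their comparison leaves out one model: \emph{$M_h$ without its marks}. As we shall see, their conditions for $M_h$ also give a proper posterior after the marks are discarded. Those conditions therefore cannot tell us how much efficiency the marks supply.

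Most theory for counts assumes a common capture probability. When that probability is fixed, the relative error in $N$ is of order $K^{-1/2}$ after $K$ counts (Carroll and Lombard 1985). Even when it is of order $1/N$, polynomially many counts determine $N$ exactly (Schmidt-Hieber et al.\ 2021). Brown et al.\ (1976) pointed out that unequal probabilities bias the binomial estimates, and Barker et al.\ (2018) showed by example how fragile count models are without marks. Diakonikolas et al.\ (2016) proved that recovering unequal success probabilities from counts can take exponentially many observations. Their bound uses a specially arranged pair of probability vectors, and does not concern $N$ or probabilities drawn at random. To our knowledge, the attainable accuracy for $N$ in the unmarked $M_h$ model has not been determined. In this study we:
\begin{enumerate}
\item Find the order of the smallest error, from a single count up to exponentially many.
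\item Find the exact asymptotic variance when $K$ lies between consecutive powers of $N$, and convert it into a number of marked occasions.
\item Show that the usual Bayesian analyses attain this order of error, on average over the prior.
\end{enumerate}

\section{Methods}

\subsection{Comparing the $M_h$ model with its unmarked version}

Let $p_1,\dots,p_N$ be independent Beta$(\alpha,\beta)$ variables, and put $p=(p_1,\dots,p_N)$ and $\theta=(\alpha,\beta)$. Given $p$, the capture indicators $y_{ij}$ are independent Bernoulli$(p_i)$ variables (Otis et al.\ 1978). Each animal keeps its probability throughout the study.

\paragraph{Notation} Limits are taken as $N\to\infty$. We write $x\ll y$ if $x/y\to0$, and $x\asymp y$ if $x/y$ stays between two positive constants. The symbol $O_P$ is the Big-$O$ notation in probability, $\TV$ is total variation distance, and $(x)_j=x(x+1)\cdots(x+j-1)$.

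\medskip
With marks and $k$ occasions, an animal is never caught with probability
\[
\pi_0(k)=\frac{(\beta)_k}{(\alpha+\beta)_k}\asymp k^{-\alpha}.
\]
The number $M_{k+1}$ of distinct animals caught is Binomial$(N,1-\pi_0(k))$, and it is sufficient for $N$ when $\theta$ is known. Our benchmark is the variance of the unbiased estimator $M_{k+1}/(1-\pi_0(k))$:
\begin{equation}\label{marked}
N\,\frac{\pi_0(k)}{1-\pi_0(k)}\asymp Nk^{-\alpha}.
\end{equation}

Without marks we observe only $n_j=\sum_i y_{ij}$ for $1\le j\le K$. Let $P_{N,\theta}$ be the law of these counts, with $p$ integrated out. Given $p$, they are iid Poisson binomial variables. Their generating function $g(z)=\E[(1+z)^{n_1}\mid p]=\prod_i(1+p_iz)$ satisfies
\begin{equation}\label{gen}
\log g(z)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}S_jz^j\quad(|z|<1),\qquad S_j=\sum_{i=1}^Np_i^j .
\end{equation}
So the counts carry information on $S_1,S_2,\dots$, while our target is $S_0=N$. Define $\hat S_j$ by expanding the logarithm of $\hat g(z)=K^{-1}\sum_j(1+z)^{n_j}$ in the same way. We write $\mu_j(\theta)=\E p_1^j=(\alpha)_j/(\alpha+\beta)_j$.

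\subsection{Establishing the smallest error attainable without marks}

Define
\begin{equation}\label{rate}
\ell=\min\{\log(NK),N\},\qquad D=\frac{\ell}{\log(eN/\ell)},\qquad
r=\min\Big\{N,\frac{N^{3/2}}{K^{1/2}}\Big\}+\frac{N^{1/2}}{D^{\alpha}} .
\end{equation}
If $\log K\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $D\asymp1+\log K/\log N$. The first term gives the order of $r$ for $K\le N^2$, and the second for $K>N^2$. Let $\Theta$ be a compact rectangle in $(0,\infty)^2$.

\medskip
\noindent{\bf Theorem 1 (order of the error).}
\begin{enumerate}
\item[(a)] There is an estimator $\hat N$, depending only on the counts and on $\Theta$, such that
\[
\lim_{A\to\infty}\ \limsup_{N\to\infty}\ \sup_{K\ge1,\ \theta\in\Theta}P_{N,\theta}\big(|\hat N-N|>Ar\big)=0 .
\]
\item[(b)] For each interior point $\theta$ of $\Theta$ there is $\kappa>0$ with the following property. If $K=K_N\le e^{\kappa N}$ and $\liminf r>0$, there are $c>0$ and a sequence $(N',\theta')$ with $\theta'\in\Theta$ such that, for large $N$ and the same $K$,
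\[
cr\le N'-N\le N,\qquad \TV(P_{N,\theta},P_{N',\theta'})\le1-c .
\]
Hence every estimator errs by at least $cr/2$, with probability at least $c/2$, at one of these two points. For $K>N^2$ we may take $\theta'=\theta$.
\item[(c)] Fix $\theta$ and $\kappa'>\E(-\log p_1)$. If $K\ge e^{\kappa'N}$, then $P_{N,\theta}(\max_jn_j=N)\to1$.
\end{enumerate}

\noindent{\bf Proof.} For (a), we estimate $\sum_i\{1-R(p_i)\}$ for a polynomial $R$ whose degree has order $D$. For (b), the main step is to add about $\sqrt N D^{-\alpha}$ rarely caught animals, and to move the other capture probabilities so that the first $16D$ power sums are restored exactly. See Appendices 5.1--5.3.

\subsection{Establishing the exact exchange between counts and marked occasions}

Fix $\theta$ and an integer $d\ge1$. Let $\mu=(\mu_1,\dots,\mu_d)^\top$, let $\dot\mu$ be its $d\times2$ derivative in $\theta$, and let $\Sigma$ be the covariance matrix of $(p_1,p_1^2,\dots,p_1^d)$.

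\medskip
\noindent{\bf Theorem 2 (exact variance).} Suppose $N^{d-1}\ll K\ll N^d$. The count experiments with parameters $(N+\lfloor u\sqrt N\rfloor,\ \theta+w/\sqrt N)$, indexed by $(u,w)\in\mathbb R\times\mathbb R^2$, converge in the sense of Le Cam to the experiment of one observation from $\mathcal N(u\mu+\dot\mu w,\Sigma)$. When $\theta$ is known, the smallest asymptotic variance of $(\hat N-N)/\sqrt N$, in the local asymptotic minimax sense, is
\begin{equation}\label{stair}
\frac{\chi_d}{1-\chi_d},\qquad\text{where}\quad\chi_d=\frac{d!\,(\beta)_d}{(\alpha+1)_d\,(\alpha+\beta)_d}.
\end{equation}
When $\theta$ is unknown and $d\ge3$, it is the first diagonal entry of $\{(\mu,\dot\mu)^\top\Sigma^{-1}(\mu,\dot\mu)\}^{-1}$. Both variances are attained.

\medskip
\noindent{\bf Proof.} We show that the counts asymptotically reveal $S_1,\dots,S_d$ and nothing more. See Appendix 5.4.

\subsection{Establishing the accuracy of the posterior}

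We use the priors of Gopalaswamy and Delampady (2016, Theorem 2). Under $\pi_1$, the parameters $\alpha$ and $\beta$ are independent Gamma variables with shapes $a,a'>0$ and a common scale. The prior $\pi_2$ on $N\ge1$ is either the scale prior $1/N$, or the uniform prior, in which case we assume $a>1$.

\medskip
\noindent{\bf Theorem 3 (for the posterior).} The posterior given the counts is proper. Draw the true $N$ from $\pi_2$ restricted to $[N_0,2N_0]$, draw $\theta$ from $\pi_1$, and generate $K$ counts. If $N^*$ is drawn from the posterior under the unrestricted prior, then $N^*-N=O_P(r)$ as $N_0\to\infty$, for every sequence $K=K_{N_0}$.

\medskip
\noindent{\bf Proof.} The first count controls the right tail, and Theorem 1(a) controls the rest. See Appendix 5.5.

\section{Conclusions}

With $\theta$ unknown, Theorem 1 says that the relative error can tend to zero precisely when $K\gg N$. There must be many more visits than animals. In Kahn's model it is enough that $K\to\infty$.

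For $K>N^2$, equating $r^2\asymp ND^{-2\alpha}$ with (\ref{marked}) gives $k\asymp D^2$. Thus, for $\log K\le N^{1-\varepsilon}$,
\[
K\text{ counts are worth }k\asymp\Big(\frac{\log K}{\log N}\Big)^2\text{ marked occasions.}
\]
The order of this exchange is the same for every beta law, and knowing $\theta$ does not improve it.

Theorem 2 shows that the gain comes in steps. Raising $K$ from $N^{3.1}$ to $N^{3.9}$ leaves the asymptotic variance unchanged. Formula (\ref{stair}) has the same form as (\ref{marked}), with $\chi_d$ in place of the probability of never being caught. If $\alpha=\beta=1$ is known, then $\chi_d=(d+1)^{-2}$ and $\pi_0(k)=(k+1)^{-1}$, so $k=d(d+2)$:
\begin{center}
\begin{tabular}{lc}
\hline
Number of counts & Marked occasions with the same asymptotic variance\\
\hline
$1\ll K\ll N$ & 3\\
$N\ll K\ll N^2$ & 8\\
$N^2\ll K\ll N^3$ & 15\\
$N^3\ll K\ll N^4$ & 24\\
\hline
\end{tabular}
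\end{center}

Finally, consider finding $N$ exactly, with probability tending to one. With marks, every animal has been caught once $k\gg N^{1/\alpha}$. Without marks, the answer changes at $\alpha=1/2$. For $\alpha>1/2$, we have $r\to0$ if and only if
\[
\log K\gg N^{1/(2\alpha)}\log N .
\]
Rounding $\hat N$ then gives $N$, and otherwise Theorem 1(b) prevents exact recovery along a subsequence. For $\alpha\le1/2$, parts (b) and (c) place the threshold at $\log K\asymp N$. When $\alpha<1/2$ the change is abrupt. The error is still of order $N^{1/2-\alpha}$ at $K=e^{\kappa N}$, and it is zero with high probability at $K=e^{\kappa'N}$.

\section{Discussion}

These results support the view of Gopalaswamy and Delampady (2016) that the likelihood matters more than the choice between the two priors. Both priors give the same rate in Theorem 3, while discarding the marks changes the required effort from $k$ occasions to $\exp(\sqrt k\log N)$, up to a constant in the exponent, in the range described above. We add three comments.

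\begin{enumerate}
\item Several of our tools are established ones. Matching power sums is known to make Poisson binomial laws close (Roos 2000; Daskalakis and Papadimitriou 2015), and our Lemma 2 is a version of the Fourier argument of Diakonikolas et al.\ (2016). Polynomial approximation is standard in estimating support sizes (Wu and Yang 2019). The link between $k$ binomial trials and polynomials of degree $\sqrt k$ also appears in the estimation of mixing densities (Lee and Kennedy 2026). Splitting off a smooth part of a distribution and integrating by parts follows Bally and Caramellino (2016).

\item The new difficulty lies in the lower bound. In $M_h$ we cannot choose two convenient vectors of capture probabilities, since both must be samples from a beta law. Appendix 5.3 couples two samples of different sizes from the \emph{same} law so that their power sums agree exactly, for a number of powers that may be proportional to $N$.

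\item The theorems are asymptotic and concern one closed population, so they do not cover designs that pool many sites. We have not found the constants in Theorem 1, or closed the gap between $\kappa$ and $\kappa'$. Theorem 2 omits the boundaries $K\asymp N^d$, and Theorem 3 is not asserted at each fixed parameter value. Field studies will rarely reach even $K=N$. For them the relevant conclusion is that counts alone cannot estimate abundance accurately under unknown beta heterogeneity.
\end{enumerate}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bally, V., and L. Caramellino. 2016. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22:2442--2485.

Barker, R. J., M. R. Schofield, W. A. Link, and J. R. Sauer. 2018. On the reliability of N-mixture models for count data. \emph{Biometrics} 74:369--377.

Brown, T. H., D. H. Perkel, and M. W. Feldman. 1976. Evoked neurotransmitter release: statistical effects of nonuniformity and nonstationarity. \emph{Proc. Natl. Acad. Sci. USA} 73:2913--2917.

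Carroll, R. J., and F. Lombard. 1985. A note on $N$ estimators for the binomial distribution. \emph{J. Amer. Statist. Assoc.} 80:423--426.

Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35:1317--1321.

Daskalakis, C., and C. Papadimitriou. 2015. Sparse covers for sums of indicators. \emph{Probab. Theory Related Fields} 162:679--705.

Diakonikolas, I., D. M. Kane, and A. Stewart. 2016. Properly learning Poisson binomial distributions in almost polynomial time. \emph{Conference on Learning Theory}. arXiv:1511.04066.

Gopalaswamy, A. M., and M. Delampady. 2016. Examining posterior propriety in the Bayesian analysis of capture-recapture models. arXiv:1611.02403.

Lee, J., and E. H. Kennedy. 2026. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Levin, B. Ya. 1964. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society.

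Link, W. A. 2013. A cautionary note on the discrete uniform prior for the binomial $N$. \emph{Ecology} 94:2173--2179.

Otis, D. L., K. P. Burnham, G. C. White, and D. R. Anderson. 1978. Statistical inference from capture data on closed animal populations. \emph{Wildlife Monographs} 62.

Roos, B. 2000. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. \emph{Theory Probab. Appl.} 45:258--272.

Schmidt-Hieber, J., L. F. Schneider, T. Staudt, A. Krajina, T. Aspelmeier, and A. Munk. 2021. Posterior analysis of $n$ in the binomial $(n,p)$ problem with both parameters unknown, with applications to quantitative nanoscopy. \emph{Ann. Statist.} 49:3534--3558.

van der Vaart, A. W., and J. A. Wellner. 1996. \emph{Weak Convergence and Empirical Processes}. Springer.

Wu, Y., and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47:857--883.

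}

\section{Appendices}

The positive constants $c,C$ may change from line to line. They may depend on $\theta$ or $\Theta$, and on $d$ when $d$ is fixed, but never on $N$ or $K$. We take $N$ large, and pass to subsequences when convenient. The conditional variance of a count is $\sigma^2=S_1-S_2$. For a small constant $c_0>0$, we have $\sigma^2\ge c_0N$ with probability tending to one.

We call $1-\TV$ the \emph{overlap} of two laws. For any coupling of two random vectors $p,p'$, the overlap of the two laws of the counts is at least the expected overlap of their conditional laws.

\subsection{Four preliminary lemmas}

\noindent{\bf Lemma 1.} The following hold conditionally on $p$, uniformly in $p$.
\begin{enumerate}
\item[(i)] For fixed $j$, $\hat S_j-S_j=O_P(N^{j/2}K^{-1/2})$.
\item[(ii)] Suppose $\lambda=\min\{\log K,N\}\ge3$. With probability at least $1-e^{-\lambda/8}$,
\[
|\hat S_j-S_j|\le2je^{-\lambda/4}(24N/\lambda)^j\quad\text{for all }j\ge1 .
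\]
\end{enumerate}

\noindent{\bf Proof.} (i) Substituting $z=e^t-1$ in (\ref{gen}) shows that $S_j$ is a fixed linear combination of the first $j$ cumulants of $n_1$. The statistic $\hat S_j$ is the same combination of empirical cumulants. By Hoeffding's inequality, each moment of $(n_1-S_1)/\sqrt N$ is bounded. Its empirical moments, and hence its empirical cumulants, therefore have error $O_P(K^{-1/2})$. Rescaling gives (i).

(ii) The coefficient of $z^l$ in $\hat g-g$ has mean zero and standard deviation at most $K^{-1/2}N^l/l!$. On the disc $|z|\le\varrho=\lambda/(24N)$ we have $|g|\ge e^{-2N\varrho}$. Hence
\[
\E\sup_{|z|\le\varrho}|\hat g/g-1|\le K^{-1/2}e^{3N\varrho}\le e^{-3\lambda/8}.
\]
By Markov's inequality, the supremum is at most $e^{-\lambda/4}\le1/2$ with the stated probability. Then $|\log(\hat g/g)|\le2e^{-\lambda/4}$ on the disc, and Cauchy's coefficient bound gives (ii). \hfill$\square$

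\medskip
In the next two lemmas, $p$ and $p'$ are fixed vectors of lengths at most $2N$, with $S_j=S'_j$ for $1\le j\le d$ and $\sigma^2\ge c_0N$. Let $Q,Q'$ be the corresponding laws of one count. Since $|1-p_i+p_ie^{\mathrm it}|^2=1-2p_i(1-p_i)(1-\cos t)$, we have
\begin{equation}\label{cf}
|g(e^{\mathrm it}-1)|\le\exp(-2\sigma^2t^2/\pi^2),\qquad|t|\le\pi .
\end{equation}

\noindent{\bf Lemma 2.} There is $\kappa>0$, depending only on $c_0$, such that $K\,\TV(Q,Q')\le CN^{-2}$ whenever $K\le e^{\kappa N}$ and $d\ge16D$.

\medskip
\noindent{\bf Proof.} For small $\kappa$, we have $\ell=\log(NK)\le2\kappa N$ and $\tau=(\ell/(eN))^{1/4}\le1/2$. For $|t|\le\tau$, (\ref{gen}) shows that the logarithms of the two characteristic functions differ by at most $2N\sum_{j>d}\tau^j\le4Ne^{-4\ell}$. The same bound holds for the functions themselves, because their moduli are at most one. For $\tau<|t|\le\pi$, (\ref{cf}) bounds each function by $\exp(-c\sqrt{N\ell})$, which is at most $e^{-4\ell}$ for small $\kappa$. Fourier inversion gives $\TV(Q,Q')\le(2N+1)\,4N(NK)^{-4}$. \hfill$\square$

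\medskip
\noindent{\bf Lemma 3.} Fix $d\ge1$ and put $\Delta=|S_{d+1}-S'_{d+1}|$. If $d=1$, assume $\Delta\le N^{3/4}$. Then
\[
H^2:=\sum_x\big(\sqrt{Q(x)}-\sqrt{Q'(x)}\big)^2\le C(\Delta^2+N)N^{-d-1}.
\]

\noindent{\bf Proof.} Let $G$ and $\tilde G$ be the moment generating functions of $Q$ and $Q'$. Tilting either law by $e^{sx}$, with $|s|\le1$, gives a Poisson binomial law with variance at least $cN$, because each term $p_i(1-p_i)$ is multiplied by at least $e^{-|s|}$.

Take an integer $x$ with $|x-S_1|\le N^{3/5}$, and put $y=(x-S_1)/\sqrt N$. The derivative of the tilted mean is the tilted variance. So there is $s$, with $|s|\le C|y|/\sqrt N$, for which $Q_s(j)=e^{sj}Q(j)/G(s)$ has mean $x$. An integer mean of a Poisson binomial law is a mode (Darroch 1964), and Chebyshev's inequality then gives $Q_s(x)\ge c/\sqrt N$. By Fourier inversion,
\[
\Big|\frac{Q'(x)}{Q(x)}-1\Big|\le C\sqrt N\int_{-\pi}^{\pi}\frac{|\tilde G(s+\mathrm it)-G(s+\mathrm it)|}{G(s)}\,dt .
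\]
For $|z|\le CN^{-2/5}$, (\ref{gen}) gives
\[
|\tilde G(z)/G(z)-1|\le C\big(\Delta|z|^{d+1}+N|z|^{d+2}\big)=o(1).
\]
In particular $\tilde G(s)\le2G(s)$. Apply (\ref{cf}) to the tilted laws. The range $|t|>N^{-2/5}$ contributes $O(\exp(-cN^{1/5}))$. On the remaining range, use the last display and $|G(s+\mathrm it)|\le G(s)e^{-cNt^2}$. We obtain
\[
|Q'(x)/Q(x)-1|\le C(\Delta+\sqrt N)N^{-(d+1)/2}(1+|y|)^{d+2}.
\]
Now sum $(\sqrt Q-\sqrt{Q'})^2\le Q\,(Q'/Q-1)^2$ over these $x$. By Hoeffding's inequality, the moments of $y$ under $Q$ are bounded, and the other values of $x$ have mass $O(\exp(-N^{1/5}))$ under both laws. \hfill$\square$

\medskip
\noindent{\bf Lemma 4.} Fix $d$, let $S=(S_1,\dots,S_d)^\top$, and let the beta parameter $\theta_N$ converge to $\theta\in(0,\infty)^2$. Then $(S-N\mu(\theta_N))/\sqrt N$ converges in total variation to $\mathcal N(0,\Sigma(\theta))$.

\medskip
\noindent{\bf Proof.} Weak convergence follows from Lindeberg's theorem. To strengthen it we use Prokhorov's theorem: the central limit theorem holds in total variation for iid vectors with finite nonsingular covariance and a nonzero absolutely continuous component (see Bally and Caramellino 2016).

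All the beta laws concerned dominate a fixed multiple of the uniform law on $[1/3,2/3]$. So, outside an event of vanishing probability, $S$ is the sum of $d\lfloor cN\rfloor$ terms generated from this uniform law and an independent remainder. A sum of $d$ such terms has a density, because its Jacobian is a nonzero multiple of a Vandermonde determinant. By Prokhorov's theorem we may replace the first part, after centring and scaling, by a fixed nonsingular Gaussian at a cost $o(1)$ in total variation. The characteristic functions are then dominated by an integrable function. The densities thus converge pointwise, and Scheff\'e's lemma completes the proof. \hfill$\square$

\subsection{Proof of Theorem 1(a) and (c)}

Put $\delta=\min\{1,\sqrt{N/K}\}$. We have $1\le D\le\ell$, and $D$ is bounded for $K\le N^3$. For $K>N^3$ we have $NK^{-1/2}\le K^{-1/6}$ and $D\le2\log K$. It follows that
\[
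r\asymp N\delta\quad(K\le N^2),\qquad r\asymp\sqrt ND^{-\alpha}\quad(K>N^2).
\]
To prove (a), it suffices to show $\hat N-N=O_P(r)$ along arbitrary sequences $K$ and $\theta\in\Theta$.

\paragraph{A first estimator} The map
\[
\theta\mapsto\Big(\frac{\mu_2}{\mu_1},\frac{\mu_3}{\mu_2}\Big)=\Big(\frac{\alpha+1}{\alpha+\beta+1},\frac{\alpha+2}{\alpha+\beta+2}\Big)=(t_1,t_2)
\]
has a smooth inverse, since $1/\beta=(1-t_2)^{-1}-(1-t_1)^{-1}$ and $\alpha+\beta+1=\beta/(1-t_1)$. Choose $\hat\theta\in\Theta$ with image nearest to $(\hat S_2/\hat S_1,\hat S_3/\hat S_2)$, arbitrarily if a denominator vanishes. Put $\tilde N=\hat S_1/\mu_1(\hat\theta)$. Lemma 1(i) and $S_j=N\mu_j+O_P(\sqrt N)$ give
\begin{equation}\label{pilot}
\hat\theta-\theta=O_P(\delta+N^{-1/2}),\qquad\tilde N-N=O_P(N\delta+\sqrt N).
\end{equation}
When $K/N$ is bounded, this uses only compactness of $\Theta$. In all cases $\tilde N\asymp N$ with probability tending to one.

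\paragraph{An improvement for $K>N^2$} Fix an integer $q$ larger than every $\alpha$ in $\Theta$. For an integer $m\ge1$ define
\[
R_m(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^{2q}.
\]
This is a polynomial of degree at most $qm$. It satisfies $R_m(0)=1$ and $0\le R_m(x)\le\min\{1,(m^2x)^{-q}\}$ on $[0,1]$. Bernstein's inequality bounds it by $(3+\sqrt8)^{qm}$ on the unit disc, so its coefficients have modulus at most $6^{qm}$.

Let $\rho_m(\theta)=\E_\theta R_m(p_1)$. Uniformly on $\Theta$,
\begin{equation}\label{rho}
\rho_m(\theta)\le Cm^{-2\alpha},\qquad|\nabla\rho_m(\theta)|\le C\sqrt{\rho_m(\theta)}\le Cm^{-\alpha}.
\end{equation}
The first bound follows by integration. The second is the Cauchy--Schwarz inequality for $R_m$ and the beta score, together with $R_m^2\le R_m$. Choose $m_0$ so that $\rho_m\le1/2$ on $\Theta$ for all $m\ge m_0$.

The sum $T=\sum_i\{1-R_m(p_i)\}$ is a linear combination of $S_1,\dots,S_{qm}$. Let $\hat T$ be the same combination of the $\hat S_j$, and put
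\[
\hat N_m=\frac{\hat T}{1-\rho_m(\hat\theta)},\qquad m_*(N)=\frac{\lambda}{8q\log(144N/\lambda)},\qquad\lambda=\min\{\log K,N\}.
\]
Here $m_*(N)\asymp D$. For deterministic $m$ with $m_0\le m\le m_*(N)$,
\[
|\hat N_m-N|\le2|\hat T-T|+2|T-\E T|+2N|\rho_m(\hat\theta)-\rho_m(\theta)| .
\]
By Lemma 1(ii), $|\hat T-T|\le2(qm)^2e^{-\lambda/8}\le Cm^{-\alpha}$ with probability tending to one, since $m\le\lambda$. Next, $\mathrm{Var}\,T\le N\rho_m(\theta)$. For the last term use (\ref{pilot}) and (\ref{rho}), noting that $m^{|\hat\alpha-\alpha|}\le N^{|\hat\alpha-\alpha|}=O_P(1)$. Together these give $\hat N_m-N=O_P(\sqrt Nm^{-\alpha})$.

\paragraph{Choosing the degree} If $K\ge\tilde N^3>1$ and $m_*(\tilde N)\ge4m_0$, let $\hat N=\hat N_m$, where $m$ is the largest power of two not exceeding $m_*(\tilde N)/2$. Otherwise let $\hat N=\tilde N$.

For $K\le N^2$, we have $\hat N=\tilde N$ with probability tending to one, and (\ref{pilot}) suffices. For $K>N^2$, we have $m_*(\tilde N)/m_*(N)\to1$ in probability. With probability tending to one, any $m$ that is used is then one of at most four deterministic powers of two in $[m_*(N)/8,m_*(N)]$. Each gives error $O_P(r)$. If $D$ is bounded, $\tilde N$ also has error $O_P(r)$. If $D\to\infty$, the improved estimator is used with probability tending to one. This proves (a).

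For (c), the law of large numbers gives $\Pr(n_1=N\mid p)=\prod_ip_i=\exp\{-N\E(-\log p_1)+o_P(N)\}$. Hence $K\prod_ip_i\to\infty$ in probability. \hfill$\square$

\subsection{Proof of Theorem 1(b)}

\subsubsection{The case $K\le N^2$}

Let $N'=N+\lceil\eta\delta N\rceil$, with $\eta>0$ small. The map $\theta\mapsto(\mu_1,\mu_2)$ is a diffeomorphism onto an open set. So there is $\theta'\in\Theta$, with $|\theta'-\theta|\le C\delta$, such that $N'\mu_j(\theta')=N\mu_j(\theta)$ for $j=1,2$.

Along any subsequence on which $N'/N$ and $\theta'$ converge, Lemma 4 shows that the two laws of $(S_1,S_2)$, under a common centring and scaling, converge in total variation to centred nonsingular Gaussians. We can therefore couple $p$ and $p'$ so that $(S_1,S_2)=(S'_1,S'_2)$ with probability at least $c$. Also $S_3-S'_3=O_P(\delta N)$, because $\delta\ge N^{-1/2}$.

Lemma 3 with $d=2$ now gives $H^2\le C\delta^2/N$ on an event of probability at least $c/2$. On that event $H^2\to0$ and $KH^2\le C$. The overlap of the $K$-fold products is at least half their squared Hellinger affinity, namely $\frac12(1-H^2/2)^{2K}$. This is bounded away from zero, as required.

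\subsubsection{The case $K>N^2$}

Put
\[
A(b)=\lfloor b^2+b^{3/2}\rfloor,\quad B=\lceil4\sqrt D\rceil,\quad d=A(B),\quad J=8B^2,\quad\epsilon=\frac1{2(J+1)^2},\quad\Lambda=N\epsilon^\alpha .
\]
Then $d\ge16D$, $J\asymp D$ and $\Lambda\asymp r^2$. No constant below depends on $d$. We shall find $h$ with $c\sqrt\Lambda\le h\le N$, and couple beta samples of sizes $N$ and $N+h$ so that their first $d$ power sums agree with probability at least $c$. Lemma 2 then proves the theorem with $N'=N+h$ and $\theta'=\theta$.

\paragraph{Splitting the beta law} Work with the rescaled probabilities $x=p_i/\epsilon$. Call $I_j=(j^2,j^2+j)$ the $j$th \emph{slot}. Let $\gamma_j$ be the density $30u^2(1-u)^2$ on $(0,1)$, transferred linearly to $I_j$. It vanishes at the endpoints, is at most $2/j$, and satisfies $\int(\gamma_j')^2/\gamma_j=40/j^2$.

For $1\le j\le J$, the density of $x$ on $I_j$ is at least $c\epsilon^\alpha j^{2\alpha-2}$. It thus dominates $w_j\gamma_j$, where
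\[
w_j=c_1\epsilon^\alpha j^{2\alpha-1}
\]
and $c_1>0$ is small. Also let $w_0=\Pr(x\le1)\asymp\epsilon^\alpha$.

We may generate each animal by first giving it a label. Label $j\ge1$ has probability $w_j$, and then $x$ has density $\gamma_j$. Label $0$ has probability $w_0$, and then $x$ has its conditional law on $[0,1]$. One further label carries the remaining mass. Let $\nu$ be the multinomial vector of label counts, and let $\nu+he_0$ denote the same vector with $h$ more animals of label $0$.

For $b\ge1$, \emph{block} $b$ consists of the $8(2b-1)$ slots with $8(b-1)^2<j\le8b^2$. Call slot $j$ \emph{occupied} if $\nu_j>0$. Call $\nu$ \emph{admissible} if at least half of the slots in every block $b\le B$ are occupied. Since $A(b)-A(b-1)\le4(2b-1)$, we can then select $A(b)-A(b-1)$ occupied slots from each block $b\le B$. Denote the selected slots by $j_1<\dots<j_d$.

\medskip
\noindent{\bf Lemma 5.} For any such selection and any points $x_k\in I_{j_k}$, the Lagrange polynomials $L_k(t)=\prod_{l\ne k}(t-x_l)/(x_k-x_l)$ satisfy
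\[
\max_{0\le t\le1}|L_k(t)|\le Ce^{-\sqrt{j_k}},\qquad\sum_{l\ne k}|x_k-x_l|^{-1}\le C,
\]
with an absolute constant $C$.

\medskip
\noindent{\bf Proof.} The numbers $s_l=\sqrt{x_l}\in(j_l,j_l+\frac12)$ exceed $1$ and are more than $\frac12$ apart. The second bound follows from $|x_k-x_l|\ge(s_k-s_l)^2\ge(k-l)^2/4$.

For the first, we estimate a canonical product through its counting function, as in Levin (1964). Extend $(s_l)$ to an infinite sequence by selecting points in the same way from all later blocks. By the choice of $A$,
\[
\#\{l:s_l\le s\}=s/8+(s/8)^{3/4}+\mathcal E(s),\qquad|\mathcal E(s)|\le C\sqrt s\quad(s>0).
\]
Put $y=s_k$ and $f(s)=\log|1-y^2/s^2|$. For $t\in[0,1]$ we have $|t-x_l|\le x_l$. Moreover $f$ is negative at all the added points. Hence
\[
-\log|L_k(t)|\ge\sum_{l\ge1,\ l\ne k}f(s_l).
\]
This sum is the integral of $f$ against the counting function over $U=\{s>0:|s-y|\ge\frac12\}$. We use the classical integral
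\[
\int_0^\infty f(s)\,d(s^\zeta)=\pi y^\zeta\cot(\pi\zeta/2),\qquad0<\zeta<2 .
\]
It vanishes for $\zeta=1$ and is a positive multiple of $y^{3/4}$ for $\zeta=3/4$. Restricting these two integrals to $U$ changes them by $O(\log2y)$.

For the term in $\mathcal E$, integrate by parts. The boundary terms vanish at $0$ and $\infty$, and are $O(\sqrt y\log2y)$ at $y\pm\frac12$. The remaining integral is at most
\[
C\int_U\sqrt s\,\frac{2y^2}{s\,|s^2-y^2|}\,ds\le C\sqrt y\log2y .
\]
Therefore $-\log|L_k(t)|\ge cy^{3/4}-C\sqrt y\log2y\ge\sqrt{j_k}-C$. \hfill$\square$

\medskip
\noindent{\bf Lemma 6.} There is an absolute constant $C_1$ such that, for admissible $\nu$ and $h\ge1$, the laws of $(S_1,\dots,S_d)$ given $\nu$ and given $\nu+he_0$ are within total variation distance $C_1hW$, where
\[
W=\sum_{1\le j\le J,\ \nu_j>0}e^{-\sqrt j}\,\nu_j^{-1/2}.
\]

\noindent{\bf Proof.} Let $\phi(x)=(x,x^2,\dots,x^d)$, and let $X$ be the sum of $\phi(x)$ over all animals with labels $j_1,\dots,j_d$. Condition on the positions of the other original animals, and on the positions $t_1,\dots,t_h\in[0,1]$ of the added animals. It suffices to compare the laws of $X$ and $X+\xi$, where $\xi=\sum_i\phi(t_i)$.

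Choose one animal with each selected label, at positions $x_1,\dots,x_d$, and define
\[
v_k=\sum_{i=1}^h\int_0^{t_i}L_k(t)\,dt .
\]
Lagrange interpolation is exact for $\phi'$, and $\phi(0)=0$, so $\sum_kv_k\phi'(x_k)=\xi$. Thus $\xi\cdot\nabla F(X)=\sum_kv_k\,\partial_{x_k}F(X)$ for every smooth function $F$ with $|F|\le1$. Integration by parts gives
\begin{equation}\label{ibp}
\E[\xi\cdot\nabla F(X)]=-\E\Big[F(X)\sum_k\psi_k\Big],\qquad
\psi_k=\frac{\partial_{x_k}\{v_k\gamma_{j_k}(x_k)\}}{\gamma_{j_k}(x_k)} .
\end{equation}
Each $\psi_k$ has mean zero given the coordinates other than $x_k$. Since $\partial_{x_k}v_k=-v_k\sum_{l\ne k}(x_k-x_l)^{-1}$, Lemma 5 gives
\[
|\psi_k|\le Che^{-\sqrt{j_k}}\big(1+|\gamma'_{j_k}(x_k)|/\gamma_{j_k}(x_k)\big).
\]

Average (\ref{ibp}) over all choices of one animal per selected label, and write $\bar\psi_k$ for the average of $\psi_k$. Given the animals with other labels, $\bar\psi_k$ is a mean of $\nu_{j_k}$ iid centred variables, each with second moment at most $Ch^2e^{-2\sqrt{j_k}}$. Hence
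\[
|\E[\xi\cdot\nabla F(X)]|\le\sum_k\E|\bar\psi_k|\le C_1hW .
\]
Apply this to $F(\cdot+t\xi)$ and integrate over $0\le t\le1$. We get $|\E F(X+\xi)-\E F(X)|\le C_1hW$. Taking the supremum over $F$ proves the lemma. \hfill$\square$

\paragraph{Coupling the labels} It remains to find a set $\mathcal G$ of admissible vectors, with $\Pr_N(\mathcal G)\ge c$, on which
\begin{equation}\label{good}
C_1hW\le\frac12,\qquad
\frac{\Pr_{N+h}(\nu+he_0)}{\Pr_N(\nu)}=\prod_{i=1}^h\frac{(N+i)w_0}{\nu_0+i}\ge c .
\end{equation}
Indeed, we can then couple the two label vectors to equal $\nu$ and $\nu+he_0$, for some $\nu\in\mathcal G$, with probability bounded away from zero. Given these labels, Lemma 6 lets us match the power sums with probability at least $1/2$.

We need two estimates. First, a binomial variable satisfies $\E(\nu_j+1)^{-1}\le(Nw_j)^{-1}$, so
\[
\E W\le\sum_{j=1}^Je^{-\sqrt j}\sqrt{2/(Nw_j)}\le C\Lambda^{-1/2}.
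\]
Second, a given set of slots is unoccupied with probability at most $\exp(-N\sum w_j)$, the sum being over that set. If $Nw_j\ge3$ throughout block $b$, that block therefore fails the admissibility condition with probability at most
\begin{equation}\label{block}
(2^8e^{-12})^{2b-1}.
\end{equation}
These bounds sum to less than $1/4$.

Choose $\eta>0$ so that $h\le\eta\sqrt\Lambda$ implies both $C_1h\,\E W\le1/8$ and $h\le\sqrt{Nw_0}$. Put $\Lambda_0=\max\{\eta^{-2},3/c_1\}$. Note that $Nw_J\asymp N/D\ge1/(2\kappa)$, and that $\Lambda\ge cN/D$ if $\alpha\le1/2$. So we may decrease $\kappa$ to ensure that $Nw_J\ge3$, and that $\Lambda\ge\Lambda_0$ whenever $\alpha\le1/2$.

\emph{Suppose $\Lambda\ge\Lambda_0$.} Take $h=\lfloor\eta\sqrt\Lambda\rfloor\ge1$. The weights are monotone in $j\ge1$, so $Nw_j\ge3$ for $1\le j\le J$. Let $\mathcal G$ consist of the admissible $\nu$ with $C_1hW\le1/2$ and $\nu_0\le Nw_0+2\sqrt{Nw_0}$. Each of the three requirements fails with probability at most $1/4$, by (\ref{block}) and the inequalities of Markov and Chebyshev. On $\mathcal G$, the product in (\ref{good}) is at least $(1+3/\sqrt{Nw_0})^{-h}\ge e^{-3}$.

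\emph{Suppose $\Lambda<\Lambda_0$.} Then $\alpha>1/2$ and $J\to\infty$, and $\Lambda$ is bounded away from zero because $\liminf r>0$. Take $h=1$. Fix $j_0=8b_0^2$ so large that $Nw_j\ge6$ for $j>j_0$ and $C_1\sum_{j>j_0}e^{-\sqrt j}\le1/4$. Fix an integer $\bar\nu$ with $C_1\bar\nu^{-1/2}\sum_{j\ge1}e^{-\sqrt j}\le1/4$.

Each of $Nw_0,\dots,Nw_{j_0}$ stays between two positive constants. By the Poisson limit of the multinomial law, the event
\[
\nu_0=0,\qquad\nu_1=\dots=\nu_{j_0}=\bar\nu
\]
has probability bounded away from zero. Given this event, at least $N/2$ animals remain, and each takes label $j>j_0$ with probability at least $w_j$. So (\ref{block}) applies to the later blocks, and $\nu$ is admissible with conditional probability at least $3/4$. Let $\mathcal G$ consist of these admissible vectors. On $\mathcal G$ we have $C_1W\le1/2$, and the product in (\ref{good}) equals $(N+1)w_0\ge c$. This completes the proof. \hfill$\square$

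\subsection{Proof of Theorem 2}

Put $Z_N=(S-N\mu(\theta))/\sqrt N$, where $S=(S_1,\dots,S_d)^\top$, and write $\Phi_{u,w}=\mathcal N(u\mu+\dot\mu w,\Sigma)$. By Lemma 4, the law of $Z_N$ at the local parameter $(u,w)$ converges to $\Phi_{u,w}$ in total variation. We show that the count experiment and the Gaussian experiment can each be simulated from the other, with vanishing error on any finite set of local parameters. This implies the stated convergence.

\paragraph{From the counts to the Gaussian} Replace $S$ by $\hat S$ in $Z_N$. By Lemma 1(i), the change is $O_P(N^{(d-1)/2}K^{-1/2})=o_P(1)$. After adding independent $\mathcal N(0,tI)$ noise, we get convergence in total variation to $\mathcal N(u\mu+\dot\mu w,\Sigma+tI)$. Now let $t\downarrow0$.

\paragraph{From the Gaussian to the counts} Given $z$, draw $p$ from its conditional law under $(N,\theta)$ given $Z_N=z$, defined arbitrarily where necessary. Generate $K$ counts from $p$. This rule does not involve $(u,w)$.

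At a cost $o(1)$ in total variation, we may use the input $z=Z_N(p')$, where $p'$ is a beta sample at the local parameter. The law of this input is contiguous to its law at $(0,0)$, since the Gaussian limits are mutually absolutely continuous. The same rule is applied to both inputs, so the joint laws of $(z,p)$ are also contiguous. Consequently, three properties that hold at $(0,0)$ also hold at $(u,w)$. With probability tending to one, $Z_N(p)=z$ and $\sigma^2(p)\ge c_0N$; and $S_{d+1}(p)=N\mu_{d+1}(\theta)+O_P(\sqrt N)$.

The last relation also holds for $p'$. Lemma 3 thus applies with $\Delta=O_P(\sqrt N)$, and gives $KH^2=O_P(KN^{-d})=o_P(1)$. The simulated counts and the true counts are therefore within $o(1)$ in total variation.

\paragraph{The variances} By the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5), the limiting minimax risk is at least that of the generalized least squares estimator of $u$ in the Gaussian experiment. For known $\theta$, its variance is $(\mu^\top\Sigma^{-1}\mu)^{-1}$. This is attained by $\hat N=\mu^\top\Sigma^{-1}\hat S/(\mu^\top\Sigma^{-1}\mu)$.

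For unknown $\theta$ and $d\ge3$, the matrix $(\mu,\dot\mu)$ has rank three, because $N(\mu_1,\mu_2,\mu_3)$ determines $(N,\theta)$ smoothly (Appendix 5.2). The least squares variance is then the stated matrix entry. By the delta method it is attained by fitting $N\mu(\theta)$ to $\hat S$ with weight matrix $\Sigma(\hat\theta)^{-1}$, using any $\Theta$ that has the true value in its interior.

It remains to prove (\ref{stair}). Let $\chi$ be the minimum of $\E R(p_1)^2$ over polynomials $R$ of degree at most $d$ with $R(0)=1$. Least squares gives
\[
\chi=1-\mu^\top(\Sigma+\mu\mu^\top)^{-1}\mu=(1+\mu^\top\Sigma^{-1}\mu)^{-1},
\]
so the variance for known $\theta$ is $\chi/(1-\chi)$. The number $\chi$ is a classical endpoint value of a Christoffel function, which we compute for completeness. The minimizer is orthogonal to $x,\dots,x^d$ under the beta law. It is therefore the Jacobi polynomial given by Rodrigues' formula,
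\[
R(x)\,x^\alpha(1-x)^{\beta-1}=\frac1{(\alpha+1)_d}\,\frac{\mathrm d^d}{\mathrm dx^d}\big\{x^{\alpha+d}(1-x)^{\beta+d-1}\big\}.
\]
Orthogonality gives $\chi=\E R(p_1)$. Multiply the display by $x^{-1}$ and integrate by parts $d$ times. All boundary terms vanish, and with $\mathrm B$ the beta function,
\[
\chi=\frac{d!}{(\alpha+1)_d}\,\frac{\mathrm B(\alpha,\beta+d)}{\mathrm B(\alpha,\beta)}=\chi_d .
\]
\hfill$\square$

\subsection{Proof of Theorem 3}

Write $\pi_2(N)=N^{-\zeta}$ with $\zeta\in\{0,1\}$, so that $a+\zeta>1$. As in Gopalaswamy and Delampady (2016), we use the fact that $Y=\alpha/(\alpha+\beta)$ is Beta$(a,a')$ under $\pi_1$. Given $N$ and $\theta$, the first count is Binomial$(N,Y)$. Hence, for $x\ge1$,
\begin{equation}\label{first}
\Pr(n_1\le x\mid N)\le e\,\E[e^{-n_1/x}\mid N]\le e\,\E e^{-NY/(2x)}\le C(x/N)^a .
\end{equation}
The marginal likelihood of all the counts is at most that of the first. It is thus $O(N^{-a})$, which proves propriety.

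Let $\mathbb M$ be the $\sigma$-finite joint measure of $(N,\theta)$ from the unrestricted prior, the counts $\mathbf n$, and a posterior draw $(N^*,\theta^*)$. Normalize it by dividing by $\pi_2([N_0,2N_0])\asymp N_0^{1-\zeta}$. The probability $\mathbb P$ in the theorem is the restriction of $\mathbb M$ to $N_0\le N\le2N_0$. By Bayes' formula, $(N^*,\theta^*,\mathbf n)$ and $(N,\theta,\mathbf n)$ have the same law under $\mathbb M$.

Fix a large number $V$. For $N_0\ge V$, (\ref{first}) gives
\begin{align*}
\mathbb P(N^*>VN_0)&\le\mathbb M(N>VN_0,\ n_1\le2N_0)\le CV^{1-\zeta-a},\\
\mathbb P(N^*<N_0/V)&\le\mathbb P(n_1<N_0/V)\le CV^{-a}.
\end{align*}
Both bounds tend to zero as $V\to\infty$.

The remaining range $N_0/V\le N^*\le VN_0$ has $\mathbb M$-mass at most a constant $C_V$, and on it $\theta^*$ has law $\pi_1$. Choose $\Theta$ so that $(1+C_V)\pi_1(\Theta^c)$ is small. Apply Theorem 1(a) and (\ref{pilot}) to both triples. Since $\mathbb P\le\mathbb M$, outside an event of arbitrarily small limiting $\mathbb P$-probability there is a constant $A$ such that
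\[
|N^*-N|\le|N^*-\hat N|+|\hat N-N|\le A(r^*+r),
\]
and such that $|\alpha^*-\alpha|\le AN_0^{-1/2}$ if $K>N_0^3$. Here $r^*$ and $D^*$ denote (\ref{rate}) evaluated at $(N^*,\theta^*)$.

On the same event $N^*\asymp N$, so $D^*\asymp D$ and the first terms of $r^*$ and $r$ are comparable. The second terms are comparable too. Indeed, $D$ is bounded if $K\le N_0^3$, and otherwise $D^{|\alpha^*-\alpha|}$ is bounded because $D\le2N_0$. Hence $r^*\le Cr$, and the theorem follows. \hfill$\square$

\end{document}
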